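# Quantized Boosting with Integer Arithmetic: the Optimal Number of Rounds at Every Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock & Williamson (2019) proved that boosting with integer arithmetic survives the quantization of its weights, assuming that the quantization error never cancels the weak learner's edge. We remove this assumption and determine the cost of quantization up to a constant factor. With edge $\gamma$, target training error $\varepsilon=e^{-L}$ and at most $K\ge3$ distinct weight values per round, the optimal worst-case number of rounds is

$$\Theta\left(\frac{L}{\gamma^2}+\frac{L^2}{\gamma^{5/2}K}+\frac{L^2}{\gamma^3K^2}\right).$$

A deterministic integer algorithm that outputs a gated vote attains this bound. The matching lower bound covers every quantizer and every way of combining the weak hypotheses. In particular, AdaBoost's rate requires, and is attained with, $\frac12\log_2(1/\gamma)+\log_2L\pm O(1)$ bits of quantization index.

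## 1 Table of contents

- Section 2: Definitions and statements
- Section 3: Proof of Theorem 1 (the algorithm)
- Section 4: Proof of Theorem 2 (the matching lower bound)
- Section 5: Proof of Theorem 3 (two values, fixed codebooks, small integers)

## 2 Definitions and statements

Throughout, $0<\gamma\le1/50$, $0<\varepsilon\le1/4$ and $L\doteq\ln(1/\varepsilon)$. Constants in $O,\Omega,\Theta$ are absolute. The sample is $\{(x_i,y_i)\}_{i=1}^m$, with $y_i\in\{-1,1\}$. The *error* of a classifier $H$ is the fraction of examples with $y_iH(x_i)\le0$.

In round $t$, a booster submits a nonzero vector of weights $w_{ti}\ge0$. It receives a hypothesis $h_t$ with values in $[-1,1]$ that satisfies the weak learning assumption

$$\sum_i w_{ti}y_ih_t(x_i)\ \ge\ \gamma\sum_i w_{ti}.\tag{WLA}$$

Nothing else is assumed about the weak learner. After $T$ rounds, the booster outputs a function of $(h_1(x),\dots,h_T(x))$, which it may choose with full knowledge of the sample.

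The booster is *$K$-valued* if each submitted vector has at most $K$ distinct entries, zero included. These entries form the round's *codebook*, so a quantization index of $b$ bits corresponds to $K=2^b$. The codebook and the assignment of its values to examples are arbitrary and may change every round. This includes regular, stochastic and $k$-means quantization.

The result we improve is Theorem 8 of Nock & Williamson (2019), the quantized version of their Theorem 7. Let $\tilde\eta_t$ be the unnormalized edge under RATBOOST's quantized weights. The theorem guarantees a decrease of their Q-loss proportional to $\sum_t\tilde\eta_t^2$. It needs an assumption, (Q): in every round, the correlation between the quantization errors and the margins $y_ih_t(x_i)$ is at most $(1-\zeta)|\tilde\eta_t|$ in absolute value, for some $\zeta>0$. This is a property of the run, and (WLA) does not imply it. Our theorems use (WLA) alone.

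Define

$$R(\gamma,\varepsilon,K)\doteq\frac{L}{\gamma^2}+\frac{L^2}{\gamma^{5/2}K}+\frac{L^2}{\gamma^3K^2}.$$

**Theorem 1** *For every $K\ge3$, a deterministic $K$-valued booster reaches error at most $\varepsilon$ on every sample in $O(R(\gamma,\varepsilon,K))$ rounds. Its weights are integers of $O(L+\log(1/\gamma))$ bits. Apart from comparing outputs of weak hypotheses, it uses only arithmetic on integers of $O(L+\log(1/\gamma)+\log m)$ bits.*

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Fix $\gamma,\varepsilon$ and $K$. On every sufficiently large sample with distinct observations and equally many labels of each sign, some weak learner satisfying (WLA) forces every $K$-valued booster that uses at most $c\,R(\gamma,\varepsilon,K)$ rounds to have error greater than $\varepsilon$.*

The optimal number of rounds therefore has three regimes.

| Number of values | Order of the optimal number of rounds |
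|---|---|
| $3\le K\le\gamma^{-1/2}$ | $L^2/(\gamma^3K^2)$ |
| $\gamma^{-1/2}\le K\le L\gamma^{-1/2}$ | $L^2/(\gamma^{5/2}K)$ |
| $K\ge L\gamma^{-1/2}$ | $L/\gamma^2$ |

The third theorem identifies when quantization prevents boosting altogether. Say that a booster *succeeds* if it reaches error $\varepsilon$ on all samples, against all weak learners satisfying (WLA), within a number of rounds that does not depend on $m$.

**Theorem 3**

1. *No $2$-valued booster succeeds.*
2. *If one codebook, depending only on $\gamma$ and $\varepsilon$, must serve in all rounds, then the smallest size that permits success is $\Theta(\sqrt{L/\gamma})$.*
3. *Success with weights in $\{0,1,\dots,Q\}$ requires $Q=\Omega(1/\gamma+1/\varepsilon)$. Hence the bit length of the weights in Theorem 1 is optimal up to a constant factor.*

## 3 Proof of Theorem 1

### 3.1 Comments on ratios vs magnitudes

The direct way to enforce (Q) is to round every weight to relative precision of order $\gamma$. Over a range of order $1/\varepsilon$, this takes about $L/\gamma$ values. We keep the optimal rate with only $L/\sqrt\gamma$ values, by combining two observations.

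First, group the examples by the current value of the classifier, and apply the new hypothesis only to groups on which it has an edge. The weights of a group may then be wrong by a common constant factor. Only the ratio between the weights of its two classes has to be accurate.

Second, $2q$ values provide $q^2$ ratios, through the familiar baby-step giant-step decomposition of an integer.

Making a hypothesis depend on the current state comes from boosting with trees and branching programs (Kearns & Mansour, 1996; Mansour & McAllester, 2002; Long & Servedio, 2005, 2008). Our classifier is a labeled branching program in the sense of Mansour et al. (2022). We analyze it with AdaBoost's exponential loss (Freund & Schapire, 1997).

### 3.2 Detailed proof

Let

$$k\doteq\lceil8/\gamma\rceil,\qquad n\doteq k\lceil\log_2(2/\varepsilon)\rceil,\qquad\lambda\doteq1+1/k,$$

so that $2\le\lambda^k\le e$. Define integers $E_0\doteq k^2$ and $E_{r+1}\doteq E_r+\lfloor E_r/k\rfloor$. We have $E_{r+1}\le\lambda E_r$ and $E_{r+1}-k\ge\lambda(E_r-k)$, so

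$$(1-1/k)\,k^2\lambda^r\le E_r\le k^2\lambda^r.\tag{1}$$

Set

$$q\doteq\min\left\{\left\lfloor\frac{K-1}{2}\right\rfloor,\lfloor\sqrt k\rfloor\right\},\qquad J\doteq\left\lfloor\frac{K-1}{2q}\right\rfloor\ge1.$$

Call the integers $j$ with $|j|<n$ *sites*. Split them into $M\doteq\lceil(2n-1)/q^2\rceil$ *windows*, each of at most $q^2$ consecutive sites. A site in the window that starts at $j_0$ is uniquely written $j=j_0+qj_1+j_2$ with $0\le j_1,j_2<q$. Its two weights are

$$u(j)\doteq E_{2n-j_0-2j_2},\qquad v(j)\doteq E_{2n+j_0+2qj_1}.\tag{2}$$

Each window uses at most $2q$ values.

**Algorithm GATEBOOST.** Start from $H_0=0$. For $t=1,\dots,T\doteq4kn\lceil M/J\rceil$, perform the following steps, stopping early if $|H_{t-1}(x_i)|=n$ for all $i$. We say that example $i$ is *at* $H_{t-1}(x_i)$.

1. Score each window by the sum of $E_{2n-y_iH_{t-1}(x_i)}$ over its examples. Let $\Gamma$ be the union of the $\min\{J,M\}$ windows with the highest scores.
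2. At each site $j\in\Gamma$, give weight $u(j)$ to the positive examples and $v(j)$ to the negative ones. Give weight $0$ to all other examples, and obtain $h_t$.
3. Let $g^\theta(x)$ be $1$ if $h_t(x)>\theta$ and $-1$ otherwise. Let $g_t$ be the $g^\theta$ that maximizes $\sum_iw_{ti}y_ig^\theta(x_i)$ over $\theta\in\{-1,h_t(x_1),\dots,h_t(x_m)\}$.
4. For $j\in\Gamma$, let $Z_j$ and $A_j$ be the sums of $w_{ti}$ and of $w_{ti}y_ig_t(x_i)$ over the examples at $j$. Let $G_t\doteq\{j\in\Gamma:kA_j\ge4Z_j\}$, and set
$$H_t(x)\doteq H_{t-1}(x)+[\![H_{t-1}(x)\in G_t]\!]\cdot g_t(x).$$

Each round uses at most $2qJ+1\le K$ values. An example that reaches $\pm n$ stays there.

Fix a round and put $\ell_i\doteq\lambda^{-y_iH_{t-1}(x_i)}$. Let $\Phi\doteq\sum_i\ell_i$. Write $\Phi_j$, $\Phi(\Gamma)$ and $\Phi^\circ$ for this sum restricted to the examples at $j$, in $\Gamma$, and not at $\pm n$, respectively.

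**Lemma 1** *Suppose the weights vanish outside $\Gamma$ and satisfy $(1-1/k)C_j\ell_i\le w_{ti}\le C_j\ell_i$ at each $j\in\Gamma$, where $0<\max_jC_j\le e\min_jC_j$. Then Steps 3 and 4 decrease $\Phi$ by at least $\Phi(\Gamma)/(2k^2)$.*

**Proof** For $\theta$ uniform in $[-1,1]$, the expectation of $g^\theta(x)$ is $h_t(x)$. On the sample, each such $g^\theta$ coincides with a candidate of Step 3. With $Z\doteq\sum_jZ_j$, (WLA) therefore gives $\sum_jA_j\ge8Z/k$. The sites outside $G_t$ contribute at most $4Z/k$, so

$$\sum_{j\in G_t}A_j\ge4Z/k.\tag{3}$$

We have $\lambda^{-z}\le1-z/k+1/k^2$ for $z=\pm1$, and $|\ell_i-w_{ti}/C_j|\le\ell_i/k$. The loss of the examples at $j\in G_t$ thus decreases by at least

$$\frac1k\sum_{i\text{ at }j}\ell_iy_ig_t(x_i)-\frac{\Phi_j}{k^2}\ \ge\ \frac{A_j}{kC_j}-\frac{2\Phi_j}{k^2}\ \ge\ \frac{3A_j}{7kC_j}.$$

The last step uses $\Phi_j\le8Z_j/(7C_j)\le2kA_j/(7C_j)$. Now sum over $G_t$, and use (3) and $Z\ge\frac78(\min_jC_j)\Phi(\Gamma)$. The total decrease is at least $3\Phi(\Gamma)/(2ek^2)\ge\Phi(\Gamma)/(2k^2)$. ■

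To apply the lemma, let $\sigma_j\doteq qj_1-j_2$. The two indices in (2) equal $2n-j+\sigma_j$ and $2n+j+\sigma_j$. By (1), the weights have the required form with $C_j=k^2\lambda^{2n+\sigma_j}$. The $\sigma_j$ lie in an interval of length $q^2-1<k$, so the $C_j$ are within a factor $e$ of each other.

By (1) and the choice made in Step 1, $\Phi(\Gamma)\ge\Phi^\circ/(2\lceil M/J\rceil)$. Since $\Phi-\Phi^\circ$ never decreases, $\Phi^\circ$ falls at least as much as $\Phi$ does. At the end, therefore,

$$\Phi^\circ\le m\exp\left(-\frac{T}{4k^2\lceil M/J\rceil}\right)=me^{-n/k}\le\frac{\varepsilon m}{2}.\tag{4}$$

A misclassified example has loss at least $1$, so at most $\varepsilon m/2$ of them lie strictly between $-n$ and $n$. A misclassified example at $\pm n$ has loss $\lambda^n\ge2/\varepsilon$. As $\Phi\le m$, there are at most $\varepsilon m/2$ of these as well. The error is thus at most $\varepsilon$.

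To count rounds, note that $M\le3n/q^2$, $Jq\ge(K-1)/4\ge K/6$ and $q\ge\frac14\min\{K,\sqrt k\}$. Hence

$$T\le4kn\left(1+\frac{72\,n}{K\min\{K,\sqrt k\}}\right)=O(R(\gamma,\varepsilon,K)).\tag{5}$$

Finally, all table indices lie in $[0,4n]$, and $E_{4n}\le k^2e^{4n/k}$ has $O(L+\log(1/\gamma))$ bits. The scores and tests involve sums of $m$ table entries, multiplied by at most $k$. This proves Theorem 1. ■

**Remark (unknown edge):** the algorithm need not know $\gamma$. Start with $k=8$, and restart with $k$ doubled whenever $k\sum_jA_j<8Z$. The final $k$ is at most $16/\gamma$. The bound in (5) at least quadruples at each doubling, so the total number of rounds remains $O(R)$.

**Remark (the Q-loss):** Theorem 1 also improves the rate for the objective of Nock & Williamson (2019). Up to an additive constant, their surrogate is

$$F^Q(z)=\max\{0,-z\}-\varrho\ln(2\varrho+|z|),$$

with $\varrho>0$. Their goal is an average loss of at most $F^Q(z^*)$, for a given $z^*\ge0$.

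Put $B\doteq2(z^*+\varrho)$. Then $F^Q(B)=F^Q(z^*)-\varrho\ln2$ and $F^Q(-B)=F^Q(B)+B$. Run GATEBOOST with $\varepsilon=\varrho/(2B)$, and predict $B$ where $H_T>0$ and $-B$ elsewhere. The average loss is at most $F^Q(z^*)-\varrho\ln2+\varrho/2<F^Q(z^*)$.

The goal is thus met with $L=\ln(4+4z^*/\varrho)$. By comparison, RATBOOST's unnormalized edges scale with its weights, which equal $\varrho/(2\varrho+z)$ at margin $z\ge0$, so its guarantee is polynomial in $z^*/\varrho$.

**Remark (other earlier work):** the boosters cited in Section 3.1 that call the weak learner on one class-balanced node at a time are $3$-valued. For instance, basic martingale boosting makes $O(L^2/\gamma^4)$ calls, a count reduced by Long & Servedio (2008). Such algorithms gain nothing from a larger codebook. Shi et al. (2022) train with stochastically rounded gradients of two or three bits, and their analysis concerns tree learners. Nock & Mansour (2024) extend the RATBOOST analysis to general losses, with unquantized weights.

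**Remark (scope):** unlike RATBOOST's output, $H_T$ is not a linear combination of the weak hypotheses. Also, $K$ counts the values handed to the weak learner and does not measure the booster's memory. GATEBOOST either stores the counters $H_t(x_i)$, at $\log_2(L/\gamma)+O(1)$ bits each, or recomputes them from the classifier.

## 4 Proof of Theorem 2

### 4.1 Comments on quantization vs mass transport

The term $L/\gamma^2$ is the classical cost of unquantized boosting (Freund, 1995). The other two terms arise as follows. On a set of examples whose two classes are not nearly balanced by the weights, a constant prediction has an edge and reveals nothing. A codebook can balance only $K^2$ class ratios. At those ratios, our weak learner splits the set in two, which moves mass to the neighbouring points of a lattice of log-odds.

Paterson et al. (2009) showed that transporting mass by such local moves takes a number of moves cubic in the distance; see also Florescu et al. (2018). We borrow their idea of charging moves to a quadratic energy. A cubic threshold also appears in the coin problem (Braverman et al., 2021).

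Two further ingredients are needed here. We apply the energy to the logarithm of a risk profile, which captures the dependence on $\varepsilon$ (Lemma 3). We also show that a codebook cannot place many accurate ratios at useful magnitudes, which yields the middle regime (Lemma 4).

### 4.2 Detailed proof

The parameters of Section 3 are not used in this section. Let

$$d\doteq\lfloor1/(2\gamma)\rfloor,\qquad\delta\doteq1/d,\qquad a\doteq\operatorname{artanh}\delta,\qquad n\doteq\lceil L/a\rceil.$$

Then $d\ge25$, $e^{2a}=(d+1)/(d-1)$, and

$$2\gamma\le\delta\le a\le\tfrac{52}{51}\delta\le3\gamma,\qquad n\le\min\{2L,L^2\}/a.\tag{6}$$

We fix the number of rounds $T$ and let $m\to\infty$. All $o(1)$ terms are uniform over boosters.

The first lemma reduces an arbitrary assignment of weights to sets that carry one weight per class.

**Lemma 2** *Let $P_0,N_0$ be positive integers. Consider a set of examples whose numbers of positives and negatives are in the ratio $P_0:N_0$, and whose weights take at most $K$ values. After discarding fewer than $K(P_0+N_0)$ examples, we can partition it into at most $K^2$ pieces with the following properties. The class counts of each piece are an integer multiple of $(P_0,N_0)$, its positives share one weight, and its negatives share one weight.*

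**Proof** While at least $K(P_0+N_0)$ examples remain, they include at least $KP_0$ positives and $KN_0$ negatives. By pigeonhole, we can extract $P_0$ positives of a common weight $u$ and $N_0$ negatives of a common weight $v$. This preserves the ratio. When the process stops, group the extracted sets by $(u,v)$. ■

**The weak learner.** It maintains a partition of the examples not yet discarded into *blocks*. A block with $P$ positives and $N$ negatives has $P/N=e^{2aj}$ for an integer $j\in[-n,n]$, called its *site*. Its *mass* is

$$\mu\doteq\sqrt{PN}/m=e^{-aj}P/m=e^{aj}N/m.$$

A block is *interior* if $|j|<n$. We keep the invariant that all examples of an interior block have received the same sequence of predictions. Initially there is one block, at site $0$, of mass $1/2$.

Given the weights of a round, the weak learner cuts each interior block by Lemma 2. It takes $P_0,N_0$ to be multiples of $2d$ of size at most $2d(d+1)^n$. The pieces replace the block. On all examples discarded so far, and on blocks at $\pm n$, it predicts the true label.

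Call a piece with positive weight $u$ and negative weight $v$ *resonant* if

$$|uP-vN|<\gamma(uP+vN).$$

For a piece at site $j$, resonance implies $u,v>0$ and $|\ln(v/u)-2aj|<2\operatorname{artanh}\gamma\le a$. Consequently,

$$\text{a pair }(u,v)\text{ is resonant at no more than one site.}\tag{7}$$

The weak learner *topples* some of the resonant pieces, to be chosen in Lemma 5. On a toppled piece, it predicts $+1$ on a fraction $(1+\delta)/2$ of the positives and a fraction $(1-\delta)/2$ of the negatives, and $-1$ on the rest. These counts are integers, and the normalized edge on the piece is $\delta$. The piece becomes two blocks, at sites $j\pm1$, each of mass $\mu\sqrt{1-\delta^2}/2=\mu/(2\cosh a)$.

Every other piece receives its weighted majority label and remains a block. The normalized edge there is nonnegative, and it is at least $\gamma$ if the piece is not resonant. Since $\delta\ge2\gamma$, (WLA) holds whenever the toppled pieces carry at least half of the weight of all resonant pieces.

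**The potential.** For $|l|\le n$, define

$$f_l\doteq\sum_{\text{blocks}}\mu\,e^{-a|l-j|},\qquad F_l^+\doteq e^{al}f_l,\qquad F_l^-\doteq e^{-al}f_l.$$

Each of the following facts is checked one block at a time.

- **(P1)** $e^{-a}\le f_{l+1}/f_l\le e^a$, and $f_{l-1}+f_{l+1}\le2\cosh(a)f_l$.
- **(P2)** $F_l^+$ is nondecreasing in $l$, and $mF_l^+$ is at least the number of positives at sites $\le l$. Likewise, $F_l^-$ is nonincreasing, and $mF_l^-$ is at least the number of negatives at sites $\ge l$.
- **(P3)** $f_0=\frac1m\sum_{\text{blocks}}\min\{P,N\}$.
- **(P4)** Toppling mass $\mu$ at $j$ leaves $f_l$ unchanged for $l\ne j$. It lowers $f_j$ by $\mu(1-e^{-a}/\cosh a)=\delta\mu$.

Let

$$\mathcal E\doteq\sum_{l=-n}^{n-1}(\ln f_{l+1}-\ln f_l)^2,\qquad\Psi\doteq\sum_{|l|<n}\ln f_l-\frac{\mathcal E}{100a^2}.$$

The *share* of a piece at $j$ is $\mu/f_j$, evaluated after cutting and before toppling. The shares at one site sum to at most $1$. By (P4), toppling at one site does not alter shares at another, so we can account for a round one site at a time.

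**Lemma 3** *Toppling pieces of total share $s$ at one interior site decreases $\Psi$ by at most $\min\{14a^2,\,2as\}$. If $s\ge52a$, then $\Psi$ does not decrease.*

**Proof** Only $\ln f_j$ changes, and it falls by $\Delta\doteq-\ln(1-\delta s)$. Let $D$ be the value of $2\ln f_j-\ln f_{j-1}-\ln f_{j+1}$ after the toppling. By (P1) and the arithmetic-geometric mean inequality, $D\ge-2\ln\cosh a\ge-a^2$.

Expanding the two affected squares shows that $\mathcal E$ falls by $2\Delta D+2\Delta^2\ge2\Delta^2-2a^2\Delta$. The decrease of $\Psi$ is therefore at most

$$\Delta-\frac{2\Delta^2-2a^2\Delta}{100a^2}=\frac{\Delta}{50}\left(51-\frac{\Delta}{a^2}\right).\tag{8}$$

The maximum of (8) over $\Delta$ is $51^2a^2/200<14a^2$. Since $\Delta\le\delta s/(1-\delta)$, (8) is also at most $2as$. If $s\ge52a$, then $\Delta\ge\delta s\ge51a^2$ by (6), and (8) is nonpositive. ■

Call a site *heavy* if its resonant pieces have total share at least $52a$, and *light* otherwise. A piece at $j$ with share $s$ has *weight*

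$$\frac{uP+vN}{m}=s\cdot r,\qquad\text{where }r\doteq uF_j^++vF_j^-.$$

We call $r$ its *yield*: it is the weight gained per unit of share toppled.

**Lemma 4** *For every $\tau>0$, the resonant pieces at light sites with yield in $(\tau/2,\tau]$ have total share at most $432K\sqrt a$.*

**Proof** Put $\alpha(j)\doteq\lfloor\log_2F_j^+\rfloor$ and $\beta(j)\doteq\lfloor\log_2F_j^-\rfloor$. For an integer $p$, let $K_p$ be the number of codebook values in

$$I_p\doteq(\tau2^{-p-4},\ \tau2^{-p}).$$

A value lies in at most four of these intervals, so $\sum_pK_p\le4K$.

Consider one of the pieces in the statement. The numbers $uF_j^+$ and $vF_j^-$ are proportional to $uP$ and $vN$. By resonance, both lie in $(r/4,r)\subseteq(\tau/8,\tau)$. Hence

$$u\in I_{\alpha(j)},\qquad v\in I_{\beta(j)}.\tag{9}$$

Call $p$ *dense* if $K_p>a^{-1/2}$. There are at most $4K\sqrt a$ dense integers.

*Case 1: $\alpha(j)$ or $\beta(j)$ is dense.* The share of a piece equals $P/(mF_j^+)$. Fix $p$, and apply (P2) at the largest site with $\alpha(j)=p$. It shows that all sites with $\alpha(j)=p$ together hold fewer than $m2^{p+1}$ positives. As $F_j^+\ge2^p$ at these sites, their total share is at most $2$. The same holds for the sites with $\beta(j)=p$, because a share also equals $N/(mF_j^-)$. This case contributes at most $16K\sqrt a$.

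*Case 2: neither is dense.* List the distinct pairs $(\alpha(j),\beta(j))$ of this kind in order of increasing $j$. Both coordinates are monotone by (P2). So each pair has a coordinate whose value $p$ has not appeared earlier in that coordinate, and its product $K_\alpha K_\beta$ is at most $a^{-1/2}K_p$. Summing over the list,

$$\sum K_\alpha K_\beta\le2a^{-1/2}\sum_pK_p\le8Ka^{-1/2}.$$

By (7) and (9), this bounds the number of sites that hold the pieces of Case 2. Each of these sites is light, so this case contributes at most $52a\cdot8Ka^{-1/2}=416K\sqrt a$.

Adding the two cases proves the lemma. ■

**Lemma 5** *In every round, the weak learner can topple at least half of the resonant weight while decreasing $\Psi$ by at most*

$$\kappa\doteq\min\{28na^2,\ 14K^2a^2,\ 3456Ka^{3/2}\}.$$

**Proof** Let $W$ be the total weight of the resonant pieces. If $W=0$, topple nothing. Otherwise put $\tau\doteq W/(1728K\sqrt a)$. Topple every resonant piece, except those at light sites with yield at most $\tau$. By Lemma 4, the exceptions have total weight at most

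$$\sum_{i\ge0}\tau2^{-i}\cdot432K\sqrt a=W/2.$$

By (7), toppling occurs at no more than $\min\{2n,K^2\}$ sites. Lemma 3 then gives the first two bounds.

For the third bound, heavy sites cost nothing by Lemma 3. The pieces toppled at light sites have yield above $\tau$, so their total share is at most $W/\tau$. They cost at most $2aW/\tau=3456Ka^{3/2}$. ■

**The discarded examples.** After $t$ rounds there are at most $(2K^2)^t$ blocks. The total number of discarded examples is thus bounded independently of $m$, and discarding changes each $f_l$ by $o(1)$.

Toppling never changes $f_n$, so $f_n\ge e^{-an}/2-o(1)$ throughout. By (P1), all $f_l$ stay above a positive number independent of $m$. Discarding therefore changes $\Psi$ by $o(1)$ in total, and Lemma 5 gives

$$\Psi_{\rm initial}-\Psi_{\rm final}\le T\kappa+o(1).\tag{10}$$

**The decrease required for small error.** Suppose the final classifier has error at most $\varepsilon$. It is constant on each interior block, so these blocks contribute at most $\varepsilon$ to (P3). The blocks at $\pm n$ contribute at most $e^{-2an}\le\varepsilon^2$. Hence $f_0\le5\varepsilon/4$ at the end, and (P1) gives $f_l\le(5\varepsilon/4)e^{a|l|}$.

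Initially $f_l=e^{-a|l|}/2$, and $f_l$ never increases. Since $\ln(5/2)\le2L/3$, each $\ln f_l$ has fallen by at least $\max\{0,L/3-2a|l|\}$. This function of $l$ vanishes for $|l|\ge n$ and is convex between consecutive integers. Its sum is therefore at least its integral, which is $L^2/(18a)$.

The energy starts at $2na^2$ and stays nonnegative. Using (6),

$$\Psi_{\rm initial}-\Psi_{\rm final}\ge\frac{L^2}{18a}-\frac n{50}\ge\left(\frac1{18}-\frac1{50}\right)\frac{L^2}{a}.\tag{11}$$

For large $m$, (10) and (11) imply $T\kappa\ge L^2/(30a)$. With $n\le2L/a$, this gives

$$T\ge\max\left\{\frac{L}{1680\,a^2},\ \frac{L^2}{420\,a^3K^2},\ \frac{L^2}{103680\,a^{5/2}K}\right\}.$$

As $a\le3\gamma$, the right-hand side is $\Omega(R(\gamma,\varepsilon,K))$. This proves Theorem 2. ■

**Remark:** the argument holds for every sequence of queries, so it covers randomized boosters and boosters with unlimited memory. It uses a sample whose size is exponential in $T$ and a weak learner of unrestricted capacity. Conditions of this kind are unavoidable when all combination rules are allowed, since $O(\gamma^{-1}\log m)$ unquantized calls suffice to fit the sample (Alon et al., 2023). We claim no lower bound for base classes of bounded VC dimension.

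## 5 Proof of Theorem 3

All lower bounds in this section use the weak learner of Section 4 without toppling. Start from one or two parts, each with a fixed rational ratio $\theta=P/N$. In each round, cut every block by Lemma 2, predict the weighted majority label on each piece, and predict the true label on discarded examples.

If these answers satisfy (WLA), then after any fixed number of rounds the error is at least

$$\frac1m\sum_{\text{parts}}\min\{P,N\}-o(1).\tag{12}$$

The normalized edge on a piece of nonzero weight is $|u\theta-v|/(u\theta+v)$. It remains to choose the ratios so that (WLA) holds.

**Part 1.** Take a part of size $5m/9$ with ratio $3/2$ and a part of size $4m/9$ with ratio $3$. Then (12) equals $1/3-o(1)$, which exceeds $\varepsilon$ for large $m$.

In a given round, let $\rho\in[1,\infty]$ be the ratio of the larger codebook value to the smaller. A piece with $v\le u$ has edge at least $1/5$. Every other piece has $v/u=\rho$.

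- If $\rho\ge4$, all pieces have edge at least $1/7$.
- If $2\le\rho<4$, all pieces of the first part have edge at least $1/7$.
- If $\rho<2$, all pieces of the second part have edge at least $1/5$.

When $\rho<4$, each part, with its discarded examples, carries at least $1/6$ of the total weight. All edges are nonnegative, so the overall edge is at least $1/42>\gamma$.

**Part 2.** Let the fixed codebook have $K$ values. By (7), some $j\in\{0,\dots,K^2\}$ is resonant for no pair of them. Take a single part with ratio $\theta=e^{2aj}\le e^{6\gamma K^2}$. Then (WLA) holds, and by (12) success requires $\varepsilon\ge1/(1+\theta)$. Hence $6\gamma K^2\ge\ln(1/\varepsilon-1)\ge L/2$.

For the converse, return to the parameters $k,n$ of Section 3. Put all sites in one window, with $q=\lceil\sqrt{2n}\rceil$. Together with zero, (2) defines a fixed codebook of at most $2q+1=O(\sqrt{L/\gamma})$ values. In Step 1, let $\Gamma$ be the single site of highest score. Lemma 1 applies because there is only one constant $C_j$, and $\Phi(\Gamma)\ge\Phi^\circ/(4n)$. After $8kn^2$ rounds we have $\Phi^\circ\le\varepsilon m/2$ as in (4), so the error is at most $\varepsilon$.

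**Part 3.** First take a single part with $\theta=2Q$. For $u,v\in\{0,\dots,Q\}$, either $u=0$ or $u\theta\ge2v$. Every piece of nonzero weight thus has edge at least $1/3$. By (12), success requires $2Q+1\ge1/\varepsilon$.

Next take $\theta=1+1/(2Q)$. If $v\le u$, then $u\theta\ge\theta v$. If $v>u\ge1$, then $v/u\ge Q/(Q-1)\ge\theta^2$. In both cases, and also when $u=0<v$, the edge is at least

$$\frac{\theta-1}{\theta+1}=\frac1{4Q+1}.$$

Here (12) is at least $2/5-o(1)$, so success requires $4Q+1>1/\gamma$. This proves Theorem 3. ■
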